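# The cost of solving a finite customer-pool queue exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of arithmetic operations needed to evaluate exactly the queue-length generating function, at an exponential time, in the queue of Boxma, Kella and Mandjes with $k\geq1$ customers present and $m$ yet to arrive. A scheme that only adds and multiplies the coefficients of their recursion, and that works for all arrival rates, needs $\Omega(m^3)$ operations, even for $k=1$ and i.i.d. service times. This is sharp for $k=O(m)$, and it rules out the stated complexity $O(km^2)$ for such schemes. If the service-time distribution may depend on the number of customers yet to arrive, the optimal exponent of $m$ over all arithmetic algorithms is the exponent of matrix multiplication. For i.i.d. service times and distinct rates, $O(m^2+m\log k)$ operations suffice, and $\Omega(m\log(k+m))$ are necessary at all but finitely many arguments of the generating function.

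## 1. Introduction

A single server starts with $k$ customers, and $m$ more arrive one by one, at a rate that depends on how many are still to come. Boxma, Kella and Mandjes [6] found a recursion for the generating function $\mu_{km}(z)$ of the queue length at an exponentially distributed time. Their recursion has two attractive features. It only adds and multiplies nonnegative numbers, so it is free of cancellation. It also remains valid when the service-time distribution depends on the state.

We ask how far this recursion can be improved. Its complexity is stated in [6, Theorem 1] to be $O(km^2)$. That count omits the states with more than $k$ customers present, and including them gives order $(k+m)m^2$; see Remark 1. One might hope to remove the extra $m^3$ by reorganizing the computation. We show that this is impossible with additions and multiplications of the coefficients, and we determine the best exponent for algorithms that keep the second feature instead.

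Two lines of earlier work are relevant. (i) Finite-pool queues were studied through scaling limits in, for instance, [11]. Besides [6], exact results cover the busy period under exponential service [4], the workload [17], the related ruin model [18], and queue lengths under general arrival densities [10]. We know of no lower bounds on the cost of these computations. (ii) Cubic lower bounds for matrix multiplication by additions and multiplications are classical [12, 20]. Related bounds show that the Bellman–Ford recursion is essentially optimal for paths with a restricted number of steps, in a circuit model [13] or under a complexity hypothesis [15]. In those problems the inputs vary independently. In a queue with i.i.d. service times, the order-$m^2$ coefficients depend on only $O(m)$ parameters, and a scheme could try to exploit the many identities among them. Excluding this is the main step in our first theorem.

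Section 2 describes the model and the two classes of algorithms. Section 3 shows that the transform of the first busy period contains the trace of a product of three matrices of order about $m/4$. The remaining sections contain the main results.

- In Section 4 the service times are i.i.d. Every scheme that adds and multiplies the coefficients of the recursion, and is valid for all rates, needs $\Omega(m^3)$ operations. The corrected recursion is thus optimal in this class when $k=O(m)$.
- In Section 5 the service times depend on the pool size, and all four arithmetic operations are allowed. For every choice of rates, the optimal cost for $k=O(m)$ is $m^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.
- In Section 6 the service times are i.i.d., the rates are distinct, and all four operations are allowed. The cost drops to $O(m^2+m\log k)$. For all but finitely many $z$ it is $\Omega(m\log(k+m))$. These bounds match for $k\geq 2^m$, but leave a gap for small $k$.

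All results concern exact evaluation. They do not restrict approximation algorithms.

## 2. Model, notation, and algorithms

Throughout, $k\geq1$, $m\geq6$, $K:=k+m$ and $s:=\lfloor (m-2)/4\rfloor$. The *pool size* is the number of customers yet to arrive. At pool size $n\geq1$, the next arrival occurs at rate $\lambda_n>0$, and we put $\lambda_0:=0$. The pool size is thus a pure death process, whose generator $Q$ has entries $Q_{n,n-1}=-Q_{nn}=\lambda_n$.

Service times are positive, and the first service starts at time $0$. We consider two models.

- In the *basic model*, service times are i.i.d., with Laplace–Stieltjes transform $\beta$.
- In the *pool-dependent model*, a service that starts at pool size $n$ is an independent copy of a random variable $B_n$. This is a special case of [6, Remark 3].

Let $Z(t)$ be the number of customers present at time $t$, and let $T$ be an independent exponential time with rate $\gamma>0$. We write $\mu_{\ell n}(z)$ for $\mathbb E\,z^{Z(T)}$ when $\ell$ customers are initially present and the pool size is $n$.

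Consider a service that starts at time $0$ at pool size $n$. Let $U_{nj}$ be the probability that it ends before $T$, with pool size $j$ at its end. Let $V_{nj}$ be the probability that $T$ comes first, with pool size $j$ at time $T$. These are the numbers $u_{n,n-j}$ and $v_{n,n-j}$ of [6]. They form lower triangular matrices indexed by $0,\dots,m$. With $R:=\gamma(\gamma I-Q)^{-1}$, the memoryless property gives $R=V+UR$, that is,

$$V=(I-U)R. \tag{1}$$

Put $a_n:=\lambda_n/(\gamma+\lambda_n)$ and $b_n:=\gamma/(\gamma+\lambda_n)$. We index states by the total number $N$ of unserved customers, and write $x_N(n):=\mu_{N-n,n}(z)$ for $0\leq n\leq\min(N,m)$. Conditioning on the first service or the first arrival gives the recursion of [6, (13)–(14)]. It reads $x_0(0)=1$ and

$$x_N(n)=\sum_{j=0}^n\big(U_{nj}\,x_{N-1}(j)+z^{N-j}V_{nj}\big),\qquad n<N, \tag{2}$$

$$x_n(n)=b_n+a_n\,x_n(n-1),\qquad 1\leq n\leq m. \tag{3}$$

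Our target is $x_K(m)=\mu_{km}(z)$.

*Remark 1.* The algorithm in [6] computes $\mu_{\ell n}$ for $\ell\leq k$ only. However, the equation for $\mu_{kn}$ involves $\mu_{k+n-1,0}$, which lies outside this range when $n\geq2$. Letting $\ell$ run up to $K-n$ repairs the algorithm, at a cost of order $Km^2$. $\Diamond$

In the basic model with distinct rates, $Q=S\,\mathrm{diag}(-\lambda_j)\,S^{-1}$, where $S$ is unit lower triangular with

$$S_{nj}=\prod_{g=j+1}^n\frac{\lambda_g}{\lambda_g-\lambda_j},\qquad j\leq n.$$

Writing $y_j:=\beta(\gamma+\lambda_j)$, we therefore have

$$U=S\,\mathrm{diag}(y_j)\,S^{-1},\qquad V=S\,\mathrm{diag}\big((1-y_j)b_j\big)\,S^{-1}. \tag{4}$$

Fix the rates and $\gamma$, and let the service-time distributions vary. We need two facts about the inputs that can then occur.

- *In the pool-dependent model, the attainable $U$ contain a non-empty open set of lower triangular matrices.* The rows can be chosen separately. The attainable $n$-th rows form a convex set that contains the curve $(e^{-\gamma t}(e^{Qt})_{nj})_{j\leq n}$, $t>0$. It suffices to show that this curve lies in no affine hyperplane. Letting $t\to\infty$ shows that such a hyperplane would contain $0$. But the coordinates are linearly independent, because the $j$-th one vanishes at $t=0$ to order exactly $n-j$.
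- *In the basic model with distinct rates, the attainable $y$ contain a non-empty open subset of $\mathbb R^{m+1}$.* The same argument applies to the curve $(e^{-(\gamma+\lambda_j)t})_{j\leq m}$.

We now define the two classes of algorithms. Both consist of straight-line programs. Each step applies an arithmetic operation to inputs, constants or earlier results, and the cost is the number of steps. The program may depend on $k$ and $m$.

- A *positive scheme* uses additions, multiplications and nonnegative constants. It receives $z$ and all coefficients of (2)–(3) for free, namely $U_{nj}$, $a_n$, $b_n$ and $z^iV_{nj}$ with $i\geq1$. It must return $\mu_{km}(z)$ in every instance of the basic model.
- An *arithmetic algorithm* also uses subtractions and divisions, and receives $U$ and $V$. In the lower bounds we fix the rates, $\gamma$ and $z$, and allow arbitrary real constants depending on them. We only require the algorithm to be defined and correct on some non-empty open set of $U$ in the pool-dependent model, or of $y$ in the basic model.

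For fixed rates, $\gamma$ and $z$, equations (1)–(3) express $\mu_{km}(z)$ as a polynomial $f(U)$. The output of an arithmetic algorithm is a rational function. It therefore equals $f(U)$, respectively $f(U(y))$, identically.

For large $k$ the recursion can be accelerated. If $N>m$, only (2) applies, and

$$\begin{pmatrix}x_N\\ z^{N-m}\end{pmatrix}=\widehat U\begin{pmatrix}x_{N-1}\\ z^{N-1-m}\end{pmatrix},\qquad \widehat U:=\begin{pmatrix}U&\zeta\\0&z\end{pmatrix},\qquad \zeta_n:=\sum_{j\leq n}z^{m+1-j}V_{nj}. \tag{5}$$

Compute $x_m$ in $O(m^3)$ operations. Let $r\geq0$ be the least integer with $2^rm\geq k$, and square $\widehat U$ successively $r$ times. Then $\widehat U^k$ can be applied with at most $m+r$ matrix–vector products. This proves the following upper bound.

**Proposition 1.** *There is a positive scheme of cost $O(m^3\log(2+k/m))$.*

## 3. The first busy period

In this section the $U_{nj}$ are independent variables. For $0\leq j\leq m$, define

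$$\Phi_j:=\sum\ \prod_{t=1}^{K-j}U_{n_{t-1},n_t},$$

where the sum is over all sequences $m=n_0\geq n_1\geq\dots\geq n_{K-j}=j$ with $n_t<K-t$ for $t<K-j$. The queue length after $t$ services is $K-t-n_t$. Hence $\Phi_j$ is the probability that the first busy period ends before $T$, at pool size $j$.

We say that $U_{nj}$ has *length* $n-j$, and that the length of a monomial is the sum of the lengths of its factors. Every monomial of $\Phi_j$ has degree $K-j$ and length $m-j$.

More generally, assign real weights $w_i$ to the variables $\xi_i$ of a polynomial $\varphi\neq0$. The *initial form* of $\varphi$ is the sum of its terms of least total weight $w_*$. It equals

$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{-w_*}\varphi(\varepsilon^{w_1}\xi_1,\varepsilon^{w_2}\xi_2,\dots). \tag{6}$$

Our goal is to extract from $\Phi_0$ and $\Phi_1$ the polynomial

$$\Delta:=\sum_{p,q,r=1}^s X_{pq}X'_{qr}X''_{rp}.$$

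The pool size never returns to an earlier value, so it cannot close the cycle $p\to q\to r\to p$. We let the queue length remember $p$ instead. The number of steps of a path plays a similar role in [15].

Fix $j\in\{0,1\}$ and put $M:=m-j$, so that $M>4s$. We count arrivals, writing $i_t:=m-n_t$ and $A_{i,i'}:=U_{m-i,m-i'}$. Then $\Phi_j$ is a sum over nondecreasing paths from $0$ to $M$ with $k+M$ steps, subject to $k+i_t-t>0$ for $t<k+M$.

With $p,q,r,h$ ranging over $1,\dots,s$, keep the variables

$$A_{0,p},\qquad X_{pq}:=A_{p,s+q},\qquad X'_{qr}:=A_{s+q,2s+r},\qquad X''_{rh}:=A_{2s+r,3s+h},\qquad A_{3s+h,M},$$

and the diagonal variables $A_{p,p}$, $A_{3s+h,3s+h}$ and $A_{M,M}$. Set all others to $0$. A surviving path makes the five moves

$$0\to p\to s+q\to 2s+r\to 3s+h\to M.$$

It also stays put for $e_1$ steps at $p$, for $e_2$ steps at $3s+h$, and for $e_3$ steps at $M$. Here $e_1+e_2+e_3=k+M-5$.

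A move never lowers the queue length, and staying put lowers it by one. The path is therefore admissible if and only if $1+e_1<k+p$ and $4+e_1+e_2<k+3s+h$. Equivalently,

$$d_1:=e_2+e_3-(M-p-3)\geq0,\qquad d_2:=e_3-(M-3s-h)\geq0.$$

Choose the weights

$$w(A_{0,p})=p^2,\qquad w(A_{3s+h,3s+h})=2h,\qquad w(A_{M,M})=2s+1,$$

$$w(A_{3s+h,M})=h^2-2h(M-3)-(2s+1-2h)(M-3s-h),$$

and give the other variables weight $0$. Adding up, the path has weight

$$(p-h)^2+2h\,d_1+(2s+1-2h)\,d_2 .$$

This is nonnegative, and it vanishes exactly when $h=p$ and $d_1=d_2=0$. For each $(p,q,r)$ there is exactly one such path, namely the one with

$$e_1=k+p-2,\qquad e_2=3s-3,\qquad e_3=M-3s-p.$$

These three numbers are nonnegative. Setting all variables other than $X,X',X''$ to $1$ in the initial form thus leaves $\Delta$. We have proved the following.

**Proposition 2.** *For $j\in\{0,1\}$, the polynomial $\Delta$ is obtained from $\Phi_j$ by setting some variables to $0$, taking an initial form, and setting some variables to $1$.*

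## 4. Positive schemes

This section derives the cubic lower bound. We first prove it for programs that compute $\Phi_1$ as a formal polynomial. We then show that every positive scheme yields such a program, although the scheme only has to be correct for i.i.d. service times.

**Formal computations.** Let $\varphi$ have nonnegative coefficients. Let $C(\varphi)$ be the least number of multiplications in a program that computes $\varphi$ identically, using additions, multiplications and nonnegative constants. Intermediate results that are identically zero can be removed, and no cancellation occurs among the others. The following facts go back in essence to [12, 20]; we include their proofs.

- *Substituting nonnegative constants for variables does not increase $C$.* This is immediate.
- *Taking an initial form does not increase $C$.* Replace every intermediate result by its initial form. The initial form of a product is the product of the initial forms. That of a sum is one of the two initial forms, or their sum.
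- *If $\varphi$ has degree $d$, its homogeneous part of degree $d-1$ needs at most $3C(\varphi)$ multiplications.* For each intermediate result $\psi$, keep its parts $\psi_0$ and $\psi_1$ of degrees $\deg\psi$ and $\deg\psi-1$. A sum requires no multiplication. A product $\psi\psi'$ requires $\psi_0\psi_0'$ and $\psi_0\psi_1'+\psi_1\psi_0'$.
- *We have $C(\Delta)\geq s^3$.* Unfold the program from its output into a tree, following both operands of each multiplication and one operand of each addition. The monomials of $\Delta$ are exactly the products of the variable leaves of such trees. Choose one tree for each monomial. It has three variable leaves, so it contains a multiplication with exactly one variable leaf under each operand. Suppose that $\xi_1\xi_2\xi_3$ and $\xi_1'\xi_2'\xi_3'$ lead to the same multiplication of the program, with $\xi_1,\xi_1'$ on the left and $\xi_2,\xi_2'$ on the right. Exchanging subtrees shows that $\xi_1'\xi_2\xi_3$ and $\xi_1\xi_2'\xi_3$ occur in $\Delta$. Any two variables of a monomial of $\Delta$ determine the third. Hence $\xi_1'=\xi_1$ and $\xi_2'=\xi_2$, and the two monomials coincide.

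Together with Proposition 2, these facts give

$$C(\Phi_1)\geq s^3. \tag{7}$$

**Identities among the coefficients.** Let $\mathcal U$ be the set of matrices $S\,\mathrm{diag}(y_j)\,S^{-1}$, where the rates are positive and distinct and $y\in\mathbb R^{m+1}$ is arbitrary. Taking $y_j=1/(\sigma+\lambda_j)$ shows that $\mathcal U$ contains $(\sigma I-Q)^{-1}$ whenever this inverse exists. Its entries are

$$U_{nj}=\frac{\lambda_{j+1}\cdots\lambda_n}{(\sigma+\lambda_j)\cdots(\sigma+\lambda_n)},\qquad j\leq n. \tag{8}$$

Let $P$ be a polynomial in the $U_{nj}$, with nonnegative coefficients, that agrees with $\Phi_1$ on $\mathcal U$. We show in four steps that $P=\Phi_1$. Say that $U_{nj}$ *covers* $g$ if $j<g\leq n$. In each monomial of $\Phi_1$, every $g\in\{2,\dots,m\}$ is covered by exactly one factor.

*Step 1: $P$ involves no variable $U_{n0}$.* Start from (8) with $\sigma=1$, where all variables are positive. The $0$-th column of $S$ consists of ones, and the $0$-th row of $S^{-1}$ is $(1,0,\dots,0)$. Adding $t$ to $y_0$ therefore adds $t$ to each $U_{n0}$ and changes nothing else. As $t\to\infty$, the value of $\Phi_1$ stays fixed, while any monomial containing some $U_{n0}$ tends to infinity.

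*Step 2: each monomial of $P$ covers every $g\in\{2,\dots,m\}$.* In (8), take $\sigma=1$ and $\lambda_h=h$ for $h\neq g$, and let $\lambda_g\downarrow0$. The variables that cover $g$ tend to $0$, and the others have positive limits. Since $\Phi_1\to0$, every monomial of $P$ must contain a variable that covers $g$.

*Step 3: each monomial of $P$ has length at most $m-1$.* In (8), take $\lambda_h=\Lambda+h$ for $h\geq1$ and $\sigma=-\Lambda$, and let $\Lambda\to\infty$. For $j\geq1$, the entry $U_{nj}$ is positive and of exact order $\Lambda^{n-j}$. By Step 1, no other entries occur in $P$. Since $\Phi_1=O(\Lambda^{m-1})$, the claim follows.

By Steps 1–3, each monomial of $P$ covers every $g\in\{2,\dots,m\}$ exactly once. Like the monomials of $\Phi_1$, it thus has the form

$$\prod_{t=1}^rU_{n_{t-1},n_t}\ \prod_{h=1}^mU_{hh}^{e_h},\qquad m=n_0>n_1>\dots>n_r=1. \tag{9}$$

*Step 4: the monomials (9) are linearly independent on $\mathcal U$.* By (4), $U_{nj}$ is a linear form in $y_j,\dots,y_n$, in which $y_j$ has coefficient $S_{nj}$. Order the monomials in $y$ lexicographically, with $y_1\succ y_2\succ\cdots$. The leading term of (9) is then

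$$\prod_{g=2}^m\frac{\lambda_g}{\lambda_g-\lambda_{\pi(g)}}\ \cdot\ \prod_{t=1}^ry_{n_t}\prod_{h=1}^my_h^{e_h},$$

where $\pi(g)$ is the largest $n_t$ smaller than $g$. The map $\pi$ determines the $n_t$. Together with the leading monomial, it determines (9).

Suppose there is a nontrivial linear relation, and consider the coefficient of the greatest leading monomial that appears in it. This gives a nontrivial relation among the functions

$$\prod_{g=2}^m(\lambda_g-\lambda_{\pi(g)})^{-1}$$

for distinct maps $\pi$ with $1\leq\pi(g)<g$. But these functions are linearly independent. Indeed, $\lambda_m$ occurs in only one factor, so taking the residue at $\lambda_m=\lambda_i$ isolates the terms with $\pi(m)=i$. Induction on $m$ finishes the argument.

Applying Step 4 to $P-\Phi_1$, we arrive at the following statement.

**Proposition 3.** *The only polynomial with nonnegative coefficients that agrees with $\Phi_1$ on $\mathcal U$ is $\Phi_1$ itself.*

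**From a scheme to a formal computation.** Take a positive scheme with $L$ multiplications. Letting $z\downarrow0$ sets its inputs $z$ and $z^iV_{nj}$ to zero. Its output then equals the solution $x_K(m)$ of (2)–(3) with the $V$-terms deleted.

For fixed distinct rates and fixed $\gamma$, both sides of this equality are polynomials in $y$, and they agree on an open set. They therefore agree for all $y\in\mathbb R^{m+1}$.

Now keep the rates and $y$ fixed, and let $\gamma\to\infty$. The matrix $U$ in (4) does not change, while $a_n\to0$ and $b_n\to1$. Equation (3) becomes $x_n(n)=1$, and unfolding (2) gives $x_K(m)=\sum_j\Phi_j$. Hence, with $a_n=0$ and $b_n=1$, the scheme computes a polynomial $F(U)$ with nonnegative coefficients such that

$$C(F)\leq L,\qquad F=\Phi_0+\Phi_1+\dots+\Phi_m\quad\text{on }\mathcal U .$$

The set $\mathcal U$ is closed under scalar multiplication, so this equality holds in each degree separately. Evaluating at (8) with $\sigma=1$, where all variables are positive, shows that $F$ has degree exactly $K$. Its part of degree $K-1$ agrees with $\Phi_1$ on $\mathcal U$, and hence equals $\Phi_1$ by Proposition 3. Thus $C(\Phi_1)\leq3L$. Combining this with (7) and Proposition 1 proves our first main result.

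**Theorem 1.** *Let $k\geq1$ and $m\geq6$. Every positive scheme for $\mu_{km}(z)$ uses at least*

$$\frac13\left\lfloor\frac{m-2}{4}\right\rfloor^3$$

*multiplications. For $k=O(m)$, the least cost of a positive scheme is $\Theta(m^3)$. For general $k$, the lower bound is sharp up to a factor $O(\log(2+k/m))$.*

*Remark 2.* The lower bound also holds for the workload $W(T)$. By [6, Remark 2], the transform $\mathbb E\,e^{-\alpha W(T)}$ satisfies (2)–(3) with $z^{N-j}V_{nj}$ replaced by coefficients that tend to $0$ as $\alpha\to\infty$. For a scheme that receives those coefficients, the limit $\alpha\to\infty$ takes the place of $z\downarrow0$ in the proof. $\Diamond$

*Remark 3.* The list of inputs matters. Theorem 1 does not cover schemes tailored to one sequence of rates. Nor does it cover schemes that receive further quantities, such as differences of rates or the $V_{nj}$ without a factor $z$. $\Diamond$

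## 5. Pool-dependent service times

We now allow subtraction and division, and consider the pool-dependent model. Let $\omega$ be the infimum of the $\tau$ for which two $d\times d$ matrices can be multiplied in $O(d^\tau)$ operations. It is the same over $\mathbb R$ and $\mathbb C$, and $2\leq\omega<2.38$ [7, Ch. 15]. A recent preprint [19] gives $\omega\leq9/4$; our proofs do not depend on it.

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. We use the following theorem of Bini [5]; see [7, Chs. 15 and 20] for this formulation.

> If the trilinear form $\Delta$ is a limit of trilinear forms of rank at most $\rho$, then $\rho\geq s^\omega$.

**Lower bound.** We differentiate the computation, a standard method in reductions from matrix multiplication [3, 8]. Call a polynomial *$\rho$-thin* if, at every point, its third derivative is a limit of trilinear forms of rank at most $\rho$. This property is preserved by scalar multiplication, by affine substitutions, and by limits of polynomials of bounded degree. By (6), it passes to initial forms.

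Suppose that an arithmetic algorithm computes $f(U)$ with $L$ multiplications and divisions. We claim that $f$ is $6L$-thin. By continuity, it suffices to check this at the dense set of points where no divisor vanishes. Fix such a point.

Each multiplication or division gives a relation $\varphi=\psi\chi$ among intermediate results, where the new result is $\varphi$ or $\psi$, respectively. Let $\mathcal B$ be the span of the resulting $2L$ bilinear forms $D\psi\otimes D\chi$ and $D\chi\otimes D\psi$. By (1), all inputs are affine in $U$. The identity

$$D^2\varphi=\psi\,D^2\chi+\chi\,D^2\psi+D\psi\otimes D\chi+D\chi\otimes D\psi$$

then shows by induction that every intermediate result has its second derivative in $\mathcal B$. For a division, one solves the identity for $D^2\psi$.

Applying the product rule once more shows, again by induction, that every third derivative is a sum of forms

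$$\theta(v_1,v_2)\,\kappa(v_3),\qquad \theta(v_1,v_3)\,\kappa(v_2),\qquad \theta(v_2,v_3)\,\kappa(v_1),$$

with $\theta\in\mathcal B$ and $\kappa$ linear. Collecting the terms of each type by the $2L$ generators of $\mathcal B$ gives rank at most $6L$. This proves the claim.

We next locate $\Phi_0$ in $f$, for a fixed $z\in(0,1)$. By induction, $x_N(n)$ has degree at most $N$ in $U$. We have $x_1(0)=z+(1-z)U_{00}$. For $N\geq2$, the $V$-terms in (2) do not contribute in degree $N$. Hence the degree-$K$ part of $f$ is $1-z$ times the solution of (2)–(3) with $x_0(0)=1$ and with the $V$-terms and $b_1,\dots,b_m$ deleted.

In the unfolding of that solution, a route that uses (3) exactly $i$ times contributes a monomial of length $m-i$. The terms of greatest length therefore form $(1-z)\Phi_0$.

Selecting the highest degree and selecting the greatest length both amount to taking an initial form. Thus $\Phi_0$ is $6L$-thin, and by Proposition 2 so is $\Delta$. The third derivative of $\Delta$, with its three arguments restricted to the $X$-, $X'$- and $X''$-directions, is $\Delta$ itself. Bini's theorem now gives $6L\geq s^\omega$.

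**Upper bound.** Fix $\epsilon>0$. We use recursive doubling, as in [14, 16]. Given a $d\times d$ matrix $A$ and $O(d)$ vectors $g_0,g_1,\dots$, all the sums $\sum_{i\leq t}A^{t-i}g_i$ can be found in $O(d^{\omega+\epsilon})$ operations. In round $r=0,1,\dots$, replace $g_t$ by $g_t+A^{2^r}g_{t-2^r}$ simultaneously for all $t\geq2^r$, and square $A^{2^r}$. There are $O(\log d)$ rounds, each consisting of $O(1)$ matrix products.

Call the equations

$$x_N(n)=\sum_{j\leq n}U_{nj}x_{N-1}(j)+g_N(n)\quad(n<N),\qquad x_n(n)=a_nx_n(n-1)+g_n(n),$$

for $0\leq n\leq N<d$, a *system of order $d$*. Here the source terms $g_N(n)$ are arbitrary, and $x_0(-1):=0$. For $N\leq m$, equations (2)–(3) form a system of order $m+1$. Its source terms cost $O(m^2)$ in total, because $g_N(n)=z^{N-n}\sum_jz^{n-j}V_{nj}$ for $n<N$.

To solve a system of order $d\geq2$, put $d':=\lceil d/2\rceil$ and treat three ranges in turn.

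- The unknowns with $N<d'$ form a system of order $d'$.
- The unknowns with $n<d'\leq N$ obey a linear recurrence in $N$. Its matrix is the leading $d'\times d'$ block of $U$, and it starts from $x_{d'-1}$. Recursive doubling finds all of them.
- For $d'\leq n<N$, the sums $\sum_{j<d'}U_{nj}x_{N-1}(j)$ are now entries of a single product of known matrices. Absorb them, and the term $a_{d'}x_{d'}(d'-1)$, into the source terms. After shifting both indices by $d'$, the unknowns with $n\geq d'$ form a system of order $d-d'$.

The cost therefore satisfies $c(d)\leq c(d')+c(d-d')+O(d^{\omega+\epsilon})$. This gives $x_m$ in $O(m^{\omega+\epsilon})$ operations.

It remains to apply $\widehat U^k$ in (5). Following [9], compute $t^k$ modulo the characteristic polynomial $(t-z)\prod_n(t-U_{nn})$ of $\widehat U$. Repeated squaring with fast polynomial arithmetic [7, Ch. 2] does this in $O(m^2+m^{1+\epsilon}\log k)$ operations. By the Cayley–Hamilton theorem, the remainder expresses $\widehat U^k$ in terms of $I,\widehat U,\dots,\widehat U^{m+1}$. Recursive doubling applies all these powers to the starting vector. We have thus established the second main result.

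**Theorem 2.** *Consider the pool-dependent model with $k\geq1$ and $m\geq6$. Fix any positive rates, any $\gamma>0$ and any $z\in(0,1)$. Every arithmetic algorithm for $\mu_{km}(z)$ uses at least*

$$\frac16\left\lfloor\frac{m-2}{4}\right\rfloor^\omega$$

*multiplications and divisions. For every $\epsilon>0$, there is an arithmetic algorithm of cost $O(m^{\omega+\epsilon}+m^{1+\epsilon}\log k)$.*

In particular, an $O(km^2)$ algorithm for this model would imply $\omega=2$. This is so even if it only handled $k=1$ and one of the two arrival processes of [6, Section 5], namely $\lambda_n=\lambda$ or $\lambda_n=n\lambda$.

## 6. The basic model with distinct rates

We finally give up both features of the recursion. We allow subtraction and division, and assume i.i.d. service times and distinct rates.

**Upper bound.** We rewrite (2)–(3) in the eigenbasis of $Q$. The result is close in spirit to the transform recursions of [17, 18] and to Ball's triangular equations for the final size of an epidemic [2].

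Define $\eta_0,\dots,\eta_m$ by the unit triangular system

$$\sum_{j\leq n}S_{nj}\,z^{n-j}\eta_j=1,\qquad 0\leq n\leq m. \tag{10}$$

Each $\eta_j$ is a polynomial in $z$ with constant term $1$. If $\lambda_n=n\lambda$, then $S_{nj}=\binom nj$ and $\eta_j=(1-z)^j$. Introduce new unknowns $\delta_N(j)$ through

$$x_N(n)=\sum_{j\leq n}S_{nj}\,b_j\big(\eta_jz^{N-j}+\delta_N(j)\big). \tag{11}$$

By (10), $S$ maps the vector $(\eta_jz^{N-j})_j$ to $(z^{N-n})_n$. Using (4), equation (2) therefore becomes

$$\delta_N(j)=y_j\big(\delta_{N-1}(j)+(1-z)\eta_jz^{N-1-j}\big),\qquad j<N. \tag{12}$$

Equation (3) says that the $N$-th entry of $(\gamma I-Q)x_N$ equals $\gamma$. Since $(\gamma+\lambda_j)b_j=\gamma$, this condition and $x_0(0)=1$ become

$$\sum_{j\leq N}S_{Nj}\,\delta_N(j)=0,\qquad 0\leq N\leq m. \tag{13}$$

For fixed $j$, equation (12) maps $(\delta_{N-1}(j),z^{N-1-j})$ to $(\delta_N(j),z^{N-j})$ by a $2\times2$ matrix that does not depend on $N$. This leads to the following algorithm.

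```
INPUT:  k, m, γ, z, distinct rates λ_1,…,λ_m, and y_0,…,y_m.
01: Compute all S_nj and b_j, and solve (10) for the η_j;
02: FOR N = 0 TO m DO
03:    Obtain δ_N(0),…,δ_N(N−1) from (12), then δ_N(N) from (13);
04: END;
05: FOR j = 0 TO m DO
06:    Obtain δ_K(j) from δ_m(j) by repeated squaring of the 2×2 matrix;
07: END;
08: RETURN x_K(m), as given by (11).
```

Lines 01–04 and 08 cost $O(m^2+\log k)$, and lines 05–07 cost $O(m+m\log k)$.

**Lower bound.** We use the derivative inequality of Baur and Strassen [3], combined with Strassen's degree bound [21] and Bézout's inequality; see [7, Chs. 7 and 8].

> If a polynomial $\varphi$ on $\mathbb C^d$ is computed with $L$ multiplications and divisions, affine operations being free, then the graph of $\nabla\varphi$ meets every affine subspace of $\mathbb C^{2d}$ in a set with at most $8^L$ isolated points.

Fix $z\in(0,1)$ with $\eta_0\cdots\eta_{m-1}\neq0$. Regard $\mu:=x_K(m)$ as a polynomial in $y$, and write $\partial_j:=\partial/\partial y_j$. By (4), the inputs $U$ and $V$ are affine in $y$. We will exhibit a section of the graph of $\nabla\mu$ with many isolated points.

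Put $c_j:=\delta_j(j)$. By (12)–(13), this is a polynomial in $y_0,\dots,y_{j-1}$ that vanishes at $y=0$, and

$$\delta_N(j)=y_j^{N-j}c_j+(1-z)\eta_j\sum_{i=1}^{N-j}y_j^iz^{N-j-i}. \tag{14}$$

Define polynomials $\Theta_m,\dots,\Theta_0$ by the unit triangular system

$$\sum_{N=h}^mS_{Nh}\,y_h^{N-h}\,\Theta_N=S_{mh}\,b_h\,y_h^{K-h},\qquad 0\leq h\leq m. \tag{15}$$

Differentiate (11) with $N=K$ and $n=m$. Then subtract, for each $N\leq m$, the derivative of (13) multiplied by $\Theta_N$. This gives

$$\partial_j\mu=\sum_{h=0}^m\Big(S_{mh}b_h\,\partial_j\delta_K(h)-\sum_{N=h}^m\Theta_NS_{Nh}\,\partial_j\delta_N(h)\Big).$$

For $h\neq j$, equation (14) gives $\partial_j\delta_N(h)=y_h^{N-h}\partial_jc_h$, so the $h$-th term vanishes by (15). Only the term $h=j$ remains. For $j<m$, evaluating it at $y_j=0$ with (14) yields

$$\partial_j\mu=\text{const}-S_{j+1,j}\big(c_j+(1-z)\eta_j\big)\Theta_{j+1}-(1-z)\eta_j\sum_{N=j+2}^mS_{Nj}z^{N-j-1}\Theta_N. \tag{16}$$

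Let $J$ be the set of odd indices in $\{1,\dots,m\}$, and restrict to the subspace on which $y_j=0$ for all even $j$. There, (15) gives $\Theta_N=0$ for even $N$. For $h\in J$, let $\Psi_h$ be the restriction of $\partial_{h-1}\mu$, minus the constant in (16).

By (16), $(\Psi_h)_{h\in J}$ is obtained from $(\Theta_h)_{h\in J}$ by a triangular matrix of polynomials. At the origin its diagonal entries are $-S_{h,h-1}(1-z)\eta_{h-1}\neq0$. By (15), $(\Theta_h)_{h\in J}$ is in turn obtained from $(y_h^{K-h})_{h\in J}$ by a triangular matrix of polynomials with nonzero constant diagonal.

The $\Psi_h$ therefore generate the same ideal as the $y_h^{K-h}$ in the ring of convergent power series. Consequently, $\Psi:\mathbb C^J\to\mathbb C^J$ has an isolated zero at the origin, of multiplicity

$$\nu=\prod_{h\in J}(K-h).$$

A holomorphic map with an isolated zero of multiplicity $\nu$ takes almost every small value at exactly $\nu$ points near that zero [1, §5]. Prescribing such a value, together with $y_j=0$ for even $j$, defines an affine section of the graph of $\nabla\mu$ with at least $\nu$ isolated points. Hence $8^L\geq\nu$. Since $K-h$ decreases in $h$, we also have $\nu^2\geq\prod_{h=1}^m(K-h)$. This proves our last result.

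**Theorem 3.** *Consider the basic model with $k\geq1$, $m\geq6$, distinct positive rates and $\gamma>0$.*

*(i) Given the numbers $\beta(\gamma+\lambda_j)$, the value $\mu_{km}(z)$ can be computed in $O(m^2+m\log k)$ operations.*

*(ii) For all but finitely many $z\in(0,1)$, every arithmetic algorithm for $\mu_{km}(z)$ uses at least*

$$\frac16\log_2\big(k(k+1)\cdots(k+m-1)\big)=\Omega\big(m\log(k+m)\big)$$

*multiplications and divisions. If $\lambda_n=n\lambda$, this holds for every $z\in(0,1)$.*

*Remark 4.* For the same rates and values of $z$, part (ii) also holds in the pool-dependent model. Indeed, $y\mapsto U(y)$ is linear and injective, so the section constructed above is also an affine section of the graph of $\nabla f$. For these parameters, the upper bound in Theorem 2 is thus optimal up to a factor $O(m^\epsilon)$, uniformly in $k$. In the basic model, Theorem 3 is sharp up to a constant factor for $k\geq2^m$. For fixed $k$, we have not determined the optimal order between $m\log m$ and $m^2$. $\Diamond$
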